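# A Short Proof of the Learning Shape Theorem

Claude

*Autonomous unpublished manuscript*

A short proof is given of the learning shape theorem of Sklansky and Bershad. The theorem concerns a continuous threshold learning process whose two constituent densities cross once and whose training rate is positive, locally integrable, and of infinite total integral. It asserts that the learning curve of such a process is monotonic or single-peaked.

The proof does not solve the wave equation of the process. It averages three functions of the threshold. The first shows that the threshold stays in an interval on which its drift has one sign. The other two, $k$ and $k^2$, show that its mean is monotonic and its variance is zero. No differentiability of the drift is needed.

An example shows that the theorem does not extend to all discrete processes.

## 1. INTRODUCTION

We consider a threshold detector that is trained by correcting its errors, and ask how its probability of a correct decision varies with the length of training. Sklansky and Bershad [1] showed that in the limit of small corrections this "learning curve" has at most one turning point, provided the two constituent densities cross once. We give a simpler, self-contained proof.

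### 1.1. The Threshold Learning Process

At each trial of a threshold learning process (TLP), a source emits a bit $u$ and an observer receives a real number $v$. The pairs $(u,v)$ are independent and identically distributed. The *constituent density* $f_i(v)$ is the joint density of emitting $i$ and receiving $v$. The observer holds a threshold $k$, and guesses $w=1$ if $v\ge k$ and $w=0$ otherwise. The threshold is raised after a wrong guess of 1, lowered after a wrong guess of 0, and otherwise left alone.

### 1.2. Earlier Work

The proof in [1], the only earlier one known to us, has four parts:

1. The wave equation for a constant training rate is solved by a formula of Kac [2], which involves inverting an integral of the reciprocal of the drift.
2. A change of time scale, justified in an appendix, extends the solution to variable rates.
3. A second appendix finds the limit of the solution, assuming in addition that the drift has derivatives of all orders and a nonzero slope at its zero.
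4. The path of the threshold is substituted into the conditional success probability.

We keep the fourth part. The first three, with their additional assumptions, are replaced by sign computations based on the fact that the drift is a monotonic function of the threshold.

That a monotonic drift controls mean-square distances is a classical idea. It underlies the convergence proof of Robbins and Monro [3] and the contraction estimates for Fokker–Planck equations in [4, 5]. Moments are also used by Norman [6], and in Section 4.4 of [1], to study fluctuations about the limiting path. Our contribution is to obtain the shape theorem directly from this idea. None of these results is assumed in the proof.

## 2. BASIC EQUATIONS

### 2.1. The Discrete TLP

At threshold $k$, the probabilities of a move to the left and of a move to the right are

$$L(k)=\int_{-\infty}^k f_1(v)\,dv,\qquad R(k)=\int_k^\infty f_0(v)\,dv .$$

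Let

$$S(k)\triangleq 1-L(k)-R(k),\qquad F(k)\triangleq L(k)-R(k).$$

Thus $S$ is the conditional success probability and $-F$ is the drift. Both are continuous and bounded by 1 in absolute value, and

$$S(l)-S(k)=\int_k^l (f_0-f_1)\,dv,\qquad F(l)-F(k)=\int_k^l(f_0+f_1)\,dv. \tag{1}$$

In particular, **$F$ is nondecreasing**.

A discrete TLP with increments $\Delta_n>0$ starts at a given point $k_0$ and obeys

$$k_{n+1}=k_n-\Delta_ne_n,\qquad e_n\triangleq u_n-w_n,\qquad E[e_n\mid k_n]=F(k_n). \tag{2}$$

Its learning curve is $z_n\triangleq E[S(k_n)]$.

### 2.2. The Continuous TLP

In a continuous TLP the increments are replaced by a training rate $g(t)$, integrable on bounded intervals, such that

$$0<g(t)<\infty\quad(t\ge t_0),\qquad \int_{t_0}^\infty g(t)\,dt=\infty. \tag{3}$$

The probability distribution $p(\cdot,t)$ of the threshold obeys the wave equation of [1, Eqs. (18)–(20)]:

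$$\frac{\partial p}{\partial t}=g(t)\,\frac{\partial (pF)}{\partial k},\qquad p(k,t_0)=\delta(k-k_0).$$

Since the initial value is a delta function, the equation is read in the usual weak sense. Writing $E_t$ for expectation under $p(\cdot,t)$, this means that

$$E_t[\varphi]=\varphi(k_0)-\int_{t_0}^t g(s)\,E_s[\varphi'F]\,ds \tag{4}$$

for every smooth $\varphi$ of compact support. Adding a constant to $\varphi$ preserves (4), because the total probability is 1.

The Appendix checks that this model is the limit of (2). That check is not used in the proof of the theorem.

### 2.3. Learning Curve, Centroid Curve, and Variance

The learning curve, centroid curve, and threshold variance of a continuous TLP are, respectively,

$$z(t)\triangleq E_t[S],\qquad \mu(t)\triangleq E_t[k],\qquad \sigma^2(t)\triangleq E_t[k^2]-\mu(t)^2 .$$

The two moments will be seen to be finite.

"Monotonic" is meant in the wide sense. A curve is *single-peaked* if it attains its maximum at exactly one time $t^*>t_0$, and is monotonic on each side of $t^*$.

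## 3. THE LEARNING SHAPE THEOREM

**Theorem.** *In a continuous TLP, suppose that $g$ satisfies (3), that $F$ has exactly one zero $\theta$, that $k_0\neq\theta$, and that there is a finite $b$ such that*

$$f_0(v)>f_1(v)\ \text{ for } v<b,\qquad f_0(v)<f_1(v)\ \text{ for } v>b. \tag{5}$$

*Then $z(t)$ is*

- *monotonic increasing if $k_0<\theta\le b$ or $b\le\theta<k_0$;*
- *monotonic decreasing if $b\le k_0<\theta$ or $\theta<k_0\le b$;*
- *single-peaked in the remaining case, where $b$ lies strictly between $k_0$ and $\theta$.*

(The statement in [1] also requires the indefinite integrals of $f_0$ and $f_1$ to be continuous. This is automatic.)

*Proof.* Let $J$ be the closed interval with endpoints $k_0$ and $\theta$.

(a) *The threshold stays in $J$.* Take a smooth $\varphi$ that is zero on $J$, positive elsewhere, nonincreasing to the left of $J$, nondecreasing to its right, and equal to 1 outside a bounded set. Since $F\le0$ to the left of $J$ and $F\geq0$ to its right, $\varphi'F\ge0$ everywhere. By (4), $E_t[\varphi]\le\varphi(k_0)=0$. Hence $p(\cdot,t)$ is concentrated on $J$.

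(b) *The centroid is monotonic and the variance is zero.* By (a), only the values of $\varphi$ near $J$ matter in (4), so we may take $\varphi=k$ and $\varphi=k^2$. Thus $\mu$ and $\sigma^2$ are absolutely continuous on bounded intervals, and for almost all $t$,

$$\mu'=-g\,E_t[F], \tag{6}$$

$$(\sigma^2)'=-2g\,E_t[(k-\mu)F(k)]=-2g\,E_t\big[(k-\mu)\big(F(k)-F(\mu)\big)\big]\le0. \tag{7}$$

The second equality in (7) holds because $E_t[k-\mu]=0$, and the inequality holds because $F$ is nondecreasing.

Since $F$ has one sign on $J$, (6) shows that $\mu$ moves monotonically from $k_0$ toward $\theta$. Since $\sigma^2(t_0)=0$, (7) gives $\sigma^2\equiv0$. Hence $p(\cdot,t)$ is the point mass at $\mu(t)$, and

$$z(t)=S(\mu(t)),\qquad \mu'=-g\,F(\mu). \tag{8}$$

(c) *The shape.* By (8), $\mu$ is strictly monotonic until it reaches $\theta$, if it ever does. Since $|F(\mu(t))|$ is nonincreasing,

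$$|k_0-\theta|\ \ge\ |k_0-\mu(t)|\ \ge\ |F(\mu(t))|\int_{t_0}^t g(s)\,ds .$$

By (3), $F(\mu(t))\to0$, and so $\mu(t)\to\theta$. Thus $z(t)$ runs through the values of $S$ in order, from $k_0$ to $\theta$. By (1) and (5), $S$ increases strictly to the left of $b$ and decreases strictly to its right. The three cases follow. Q.E.D.

**Example 1.** Let $f_0$ and $f_1$ each be one half of a normal density of unit variance, with means $-1$ and $+1$, respectively. Then $b=\theta=0$. For every $k_0\ne0$ and every $g$ satisfying (3), the learning curve is monotonic increasing, with limit $S(0)$.

**Example 2.** With the same densities, consider the *discrete* TLP with $\Delta_n=c/(n+1)$ and $0<k_0<c/2$. Here $S$ is even and strictly decreasing in $|k|$. Both possible first moves increase $|k|$, so $z_1<z_0<S(0)$.

Robbins and Monro [3, Theorem 2] proved that a recursion of the form (2), with these increments and bounded $e_n$, converges in mean square to $\theta$ whenever $F$ is nondecreasing, $F(\theta)=0$, and $F'(\theta)>0$. These conditions hold here, so $z_n\to S(0)$. The discrete learning curve therefore falls and later rises. It is neither monotonic nor single-peaked.

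## 4. CONCLUDING REMARKS AND SUMMARY

For a continuous TLP, the learning shape theorem rests on two monotonicity properties. The function $F$ is nondecreasing, which keeps the threshold from spreading or turning back. Under (5), the function $S$ rises and then falls, which gives the learning curve its shape. The training rate enters only as a positive factor, and the divergence of its integral serves only to carry the threshold all the way to $\theta$.

Sklansky and Bershad asked whether the theorem extends to discrete TLPs. Example 2 shows that it does not without further restrictions. The step that fails is (7): each discrete trial adds a term $\Delta_n^2\operatorname{Var}(e_n)$ to the variance, so the threshold can spread.

## APPENDIX

The passage from the discrete to the continuous TLP is made formally in [1]. For completeness we justify it here.

Since $F$ is bounded and continuous, Peano's existence theorem gives a solution of $V'=-F(V)$, $V(0)=k_0$, on $[0,\infty)$. Then $\mu(t)=V\big(\int_{t_0}^t g\big)$ satisfies $\mu'=-gF(\mu)$ almost everywhere. By the chain rule, the point mass at $\mu(t)$ satisfies (4). Hence a continuous TLP exists.

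**Theorem A.** *Let $g$ satisfy (3), and let $\mu$ be a locally absolutely continuous solution of $\mu'=-gF(\mu)$, $\mu(t_0)=k_0$. Fix $t>t_0$. For a partition $t_0<t_1<\dots<t_N=t$, run (2) with $\Delta_n=\int_{t_n}^{t_{n+1}}g$. As the mesh tends to zero, $k_N\to\mu(t)$ in mean square and $z_N\to S(\mu(t))$.*

*Proof.* Let $Y=\int_{t_0}^tg$ and $h=\max_n\Delta_n$. Let $\omega$ be the modulus of continuity of $F$, which is uniformly continuous by (1). Since $|F|\le1$, we have $\mu(t_{n+1})=\mu(t_n)-\Delta_na_n$, where $|a_n|\le1$ and $|a_n-F(\mu(t_n))|\le\omega(h)$.

Put $d_n=k_n-\mu(t_n)$. Then $d_0=0$, $d_{n+1}=d_n-\Delta_n(e_n-a_n)$, and $|d_n|\le2Y$. Since $F$ is nondecreasing, $d_n[F(k_n)-F(\mu(t_n))]\ge0$. Hence

$$E[d_{n+1}^2]-E[d_n^2]\le-2\Delta_nE\big[d_n(F(k_n)-a_n)\big]+4\Delta_n^2\le4\Delta_n\big(Y\omega(h)+h\big).$$

Summing gives $E[d_N^2]\le4Y\big(Y\omega(h)+h\big)$, which tends to zero with the mesh. The last assertion follows because $S$ is bounded and continuous. Q.E.D.

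## REFERENCES

1. J. Sklansky and N. J. Bershad, The dynamics of time-varying threshold learning, *Information and Control* **15** (1969), 455–486.
2. M. Kac, A note on learning signal detection, *IRE Trans. Information Theory* **IT-8** (1962), 126–128.
3. H. Robbins and S. Monro, A stochastic approximation method, *Ann. Math. Statist.* **22** (1951), 400–407.
4. L. Natile, M. A. Peletier, and G. Savaré, Contraction of general transportation costs along solutions to Fokker–Planck equations with monotone drifts, arXiv:1002.0088 (2010).
5. N. Fournier and B. Perthame, Monge–Kantorovich distance for PDEs: the coupling method, arXiv:1903.11349 (2019).
6. M. F. Norman, Slow learning, *British J. Math. Statist. Psychology* **21** (1968), 141–159.
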